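# Partial Deferral at Every Budget with One Rejector

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system is usually evaluated by training one rejector and sweeping its threshold, which yields a curve of accuracy against expert cost. When whole predictions are deferred, a single score traces the optimal curve. We ask whether this remains true for the token-level rejectors of Rayan and Tewari (2025), and show that it fails by a factor polynomial in the sequence length $L$. To keep a fraction $\theta$ of the optimal gain at every budget, the best score needs, in the worst case, $L^{\Theta(\theta^2)}$ times as many expert tokens. For $\theta>3/4$ the factor is linear in $L$. If lowering the threshold must never lower the cost, the exponent is exactly $1/\lfloor 1/\theta\rfloor$. We also show that $\Theta(\log L)$ rejectors are necessary and sufficient to follow the optimal curve within constant factors. For one-time deferral, one suitably thresholded score is exactly optimal.

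## 1 Introduction

In Learning to Defer (Madras et al., 2018), a rejector decides when a cheap predictor should give way to a costly expert. The expert budget is often unknown at training time. A common practice is therefore to learn a score, defer when the score reaches a threshold, and set the threshold later. For whole predictions this loses nothing, because thresholding the expected benefit of the expert is optimal at every price (Jitkrittum et al., 2023).

Rayan and Tewari (2025) extend deferral to parts of a sequence. Their *token-level* rejector may call the expert at any position, and their *one-time* rejector hands over a suffix. They prove consistency for fixed deferral costs, and they evaluate their rejectors by sweeping a threshold across all budgets. This leaves a question between the theory and the evaluation: **how close can the swept curve of a single partial rejector come to the optimal deferral curve?**

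A small example shows the difficulty. Suppose each input admits a cheap repair using one expert token and a much better repair using $L/2$. The cheap repair starts earlier on half of the inputs and later on the rest. Lowering the threshold can only move the first deferral to the left. The two halves therefore need the small-budget and large-budget thresholds in opposite orders. More data or a richer model class cannot resolve this conflict.

We measure the conflict by the factor $\beta$ by which budgets must grow for one score to keep a fraction $\theta$ of the optimal gain at all of them. Our results are as follows.

- For token-level deferral, the worst-case factor is $L^{\Theta(\theta^2)}$ (Theorems 3.3 and 3.4). With no extra budget, the fraction that can be guaranteed is $\Theta(\sqrt{\log\log L/\log L})$.
- For scores whose cost is monotone in the threshold, the factor has order exactly $L^{1/\lfloor1/\theta\rfloor}$ (Theorem 3.2). For small $\theta$, the best scores must therefore sometimes defer *less* when the threshold is lowered.
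- Following the whole curve within constant factors takes $\Theta(\log L)$ rejectors (Theorem 3.6).
- For one-time deferral, the thresholding policy of Rayan and Tewari also has a worst-case factor of order $L^{1/\lfloor1/\theta\rfloor}$. A first-crossing rule removes this loss (Proposition 4.1).

## 2 Background

### 2.1 Patterns and Scores

Fix $L\ge2$. An *instance* consists of a distribution of $(x,y)$, a sequence loss $l$, a predictor $h$ and an expert $e$. Both $h$ and $e$ map $(x,\widehat y_{<j})$ to a next token. They are deterministic except in Proposition 3.9.

A *pattern* $a\in\{0,1\}^L$ marks the positions written by the expert. It determines an output $\widehat y^a$, has cost $|a|=\sum_j a_j$, and has *gain*
$$g_x(a)=\mathbb E\big[l(y,\widehat y^{\mathbf 0})-l(y,\widehat y^{a})\mid x\big].$$
We assume that gains are bounded and rescale them so that $|g_x(a)|\le1$.

Every table $g_x(a)\in[0,1]$ with $g_x(\mathbf 0)=0$ occurs under squared error. To see this, take $y=0$ and let $h$ write $-1$ and $e$ write $+1$ at positions $j<L$. At position $L$, the model that is called reads $a_{<L}$ from the context and writes $\sqrt{1-g_x(a)}$. The loss is then $L-g_x(a)$.

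A *score* $r$ consists of measurable functions $r_j(x,u,a_{<j})\in[-\infty,\infty]$, where $u$ is an independent random seed. At threshold $\tau\in\mathbb R$ it produces the pattern $a^r(\tau)$ defined by
$$a_j=\mathbf 1\{r_j(x,u,a_{<j})\ge\tau\},\qquad j=1,\dots,L.$$
This class contains the rejectors $r_j(x,\widehat y_{<j})$ of Rayan and Tewari, so our lower bounds apply to them. Our constructions for deterministic token-level deferral can be written in their form, apart from the seed.

### 2.2 Deferral Curves

Write $C(r,\tau)=\mathbb E|a^r(\tau)|$ and $G(r,\tau)=\mathbb E\,g_x(a^r(\tau))$. For a set $R$ of scores, consider finite mixtures of the points $(C(r,\tau),G(r,\tau))$, with $r\in R$ and $\tau\in\mathbb R$, and the point $(0,0)$. The *deferral curve* $G_R(B)$ is the supremum of the gain over mixtures of cost at most $B$.

Taking $R$ to be all scores gives the optimal curve $G^*$. This benchmark may use a different rule at each budget, but it never sees $y$.

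**Definition 2.1 (Competitiveness).** Let $\theta\in(0,1]$ and $\beta>0$. The set $R$ is *$(\theta,\beta)$-competitive* if
$$G_R(\beta B)\ge\theta\,G^*(B)\qquad\text{for all }B>0.$$
Let $\beta(\theta,L)$ be the infimum of those $\beta$ for which every instance of length $L$ has a single $(\theta,\beta)$-competitive score.

It is convenient to replace budgets by a price $\lambda$ per expert token. Define
$$\Phi_R(\lambda)=\max\Big\{0,\sup_{r\in R,\,\tau}\big(G(r,\tau)-\lambda C(r,\tau)\big)\Big\},$$
$$\phi_x(\lambda)=\max_a\big(g_x(a)-\lambda|a|\big),\qquad \Phi(\lambda)=\mathbb E\,\phi_x(\lambda).$$
The function $\Phi$ is continuous and nonincreasing, and it vanishes for $\lambda\ge1$. The following is standard Lagrangian duality, proved in Appendix A.

**Lemma 2.2.** $R$ is $(\theta,\beta)$-competitive if and only if $\Phi_R(\lambda)\ge\theta\,\Phi(\beta\lambda/\theta)$ for all $\lambda>0$. If $\Phi\not\equiv0$, this forces $\beta\ge\theta$.

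## 3 Token-level partial deferral

Let $\preceq$ be the lexicographic order on patterns, so that $a\prec a'$ when $a'$ defers at the first position where they differ. This order describes exactly what a threshold can do.

**Lemma 3.1 (Sweeps).** For every score, $\tau\ge\tau'$ implies $a^r(\tau)\preceq a^r(\tau')$. Conversely, let $A(\tau)=A(x,u,\tau)$ be measurable patterns that are left-continuous and lexicographically nonincreasing in $\tau$. Then some score has $a^r(\tau)=A(\tau)$ for all $\tau$.

The deferred sets need not be nested, since a new early deferral changes the context of all later decisions. The proofs for this section are in Appendix B.

### 3.1 Monotone Scores

Call a score *monotone* if $C(r,\tau)$ is nonincreasing in $\tau$, and define $\beta_{\rm mon}(\theta,L)$ as in Definition 2.1 using only monotone scores.

The simplest examples are *gated* scores. A gated score chooses a pattern $b(x,u)$ and a gate $s(x,u)$. It plays $b$ when $s\ge\tau$ and plays $\mathbf 0$ otherwise. Gated scores turn out to attain the optimal order among all monotone scores.

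**Theorem 3.2.** Let $\theta\in(0,1]$, $k=\lfloor1/\theta\rfloor$ and $\delta=\theta-\frac1{k+1}>0$. Then
$$\frac{\delta^2}{40}\,L^{1/k}\le\beta_{\rm mon}(\theta,L)\le\theta\,L^{1/k}.$$
The upper bound is achieved by a gated score.

Thus keeping half of the gain costs a factor of order $\sqrt L$, and keeping any larger fixed fraction costs a factor of order $L$.

### 3.2 Unrestricted Scores

A general score may visit the budgets in any order, but the order is shared by all inputs. In our hard instance, each input has $m$ repairs of very different costs, whose starting positions form a random permutation. The repairs that one score delivers on an input form a monotone subsequence of this permutation. On average there are at most $2\sqrt m$ of them.

**Theorem 3.3 (Lower bound).** For every $\theta\in(0,1]$, $K\ge1$ and $L$, there is an instance on which every $(\theta,\beta)$-competitive set of $K$ scores has
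$$\beta>\frac{\theta^2}{160}\,L^{\theta^2/(16K)}.$$
Moreover, $\beta(\theta,L)\ge(\theta-\frac34)^2L/40$ for $\theta>\frac34$.

In these instances no pattern is worse than never deferring, and the benchmark only needs to defer one contiguous span.

The square in the exponent is correct.

**Theorem 3.4 (Upper bound).** Let $n\ge1$ be an integer and $0<\theta\le1/(512\sqrt n)$. Every instance has a $(\theta,\,2\theta L^{1/n})$-competitive score.

The construction splits the useful patterns of each input into $O(\sqrt n)$ lexicographically monotone chains. It then makes upward and downward passes through the prices. The main obstacle is that a sweep cannot return to $\mathbf 0$: after playing an expensive pattern, an input may have no affordable pattern left for a later pass. We therefore attach to each pattern an *exit*, a lexicographically later pattern that is affordable as early as possible. The pattern is served on a pass short enough that its exit remains affordable afterwards.

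**Corollary 3.5.** There is an absolute constant $C_0$ such that, for all $\theta\in(0,1]$ and $L\ge2$,
$$\frac{\theta^2}{160}\,L^{\theta^2/16}\le\beta(\theta,L)\le2\theta\,L^{C_0\theta^2}.$$
As $L\to\infty$, the supremum of $\theta$ such that every instance has a $(\theta,1)$-competitive score is
$$\Theta\Big(\sqrt{\tfrac{\log\log L}{\log L}}\Big).$$
For monotone scores it is $\Theta\big(\frac{\log\log L}{\log L}\big)$.

### 3.3 Number of Rejectors

One remedy is to train several rejectors and to choose both the rejector and its threshold once the budget is known. Small budgets can be arbitrarily close to zero, so it is not obvious that finitely many rejectors suffice.

**Theorem 3.6.** For $\varepsilon\in(0,\frac12)$, every instance has a $(1-2\varepsilon,1)$-competitive set of $O(\varepsilon^{-1}\log(L/\varepsilon))$ gated scores. Conversely, for fixed $\theta\in(0,1]$ and $\beta\ge1$, some instances require $\Omega(\log L)$ scores of any kind for $(\theta,\beta)$-competitiveness.

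### 3.4 Variations

The polynomial gap requires that an additional deferral can sometimes spoil a later repair.

**Proposition 3.7.** Suppose $g_x(a)\le g_x(a')$ whenever $a\le a'$ coordinatewise. Then some monotone score is $(1,\mathrm e)$-competitive, where $\mathrm e=2.718\ldots$

The area under the curve does not reveal the gap. Let $\bar g=\mathbb E\,g_x(\mathbf 1)$ be the gain from deferring everything. Deferring whole sequences at random gives the line $B\bar g/L$.

**Proposition 3.8.** If $\bar g\ge0$, some monotone score satisfies
$$\int_0^L\Big(G_r(B)-\frac{B\bar g}L\Big)dB\ \ge\ \frac12\int_0^L\Big(G^*(B)-\frac{B\bar g}L\Big)dB .$$

The score in Proposition 3.8 uses the optimal rule at the price $\bar g/L$. This is the price that Rayan and Tewari suggest as a heuristic, with the mean in place of their median.

Finally, $h$ and $e$ may sample their tokens. In that case we let a score see the input and all earlier tokens and decisions. We take $G$ to be the reduction in expected loss and $G^*$ to be the optimum over history-dependent rules. All lower bounds still hold, and so does the following upper bound.

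**Proposition 3.9.** With finitely many inputs and tokens and with stochastic $h$ and $e$, every instance has a $(\theta,\theta L^{1/\lfloor1/\theta\rfloor})$-competitive score for each $\theta\in(0,1]$.

## 4 One-time partial deferral

Let $\mathcal J\subseteq\{1,\dots,L+1\}$ be a set of handoff points containing $L+1$, which stands for no deferral. Handing off at $j$ costs $L+1-j$ tokens and has a gain that we denote by $\gamma_j(x)$. In this section both the scores and the optimal curve use only these patterns.

To draw their one-time curves, Rayan and Tewari threshold the score of the no-deferral action. When they defer, the handoff point does not depend on the threshold. In our terminology this policy is gated. It can be far from optimal, and the remedy is simple.

**Proposition 4.1.**

(a) For $j\in\mathcal J\setminus\{L+1\}$, let
$$r_j(x)=\min_{j'\in\mathcal J,\ j'>j}\frac{\gamma_j(x)-\gamma_{j'}(x)}{j'-j}.$$
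Hand off at the first $j$ with $r_j(x)\ge\tau$, and do not defer if there is none. This rule traces the optimal one-time curve exactly.

(b) For $\mathcal J=\{1,\dots,L+1\}$, the worst-case factor for gated one-time scores obeys both bounds of Theorem 3.2.

Part (a) is the classical index for a stopping problem (Gittins, 1979). The proofs are in Appendix C.

## 5 Related Works

*Deferral and cascades.* The closest result is that of Jitkrittum et al. (2023), who identify a single optimal score for whole deferral between two models. They also describe the duality behind Lemma 2.2. Dekoninck et al. (2025) study cascades of several models and characterize when threshold rules coincide with their optimal strategy, with parameters tuned for each budget. Narasimhan et al. (2024) derive token-level deferral rules, and Liu et al. (2026) give Bayes-consistent losses for multi-stage cascades. We know of no earlier bound on the loss from sharing one partial rejector across budgets.

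*Restless bandits.* A score that is optimal at every price is a Whittle index, and such an index need not exist (Whittle, 1988). The qualitative failure is therefore known. Guha et al. (2010) give approximation algorithms for structured classes, Verloop (2016) constructs priority policies for non-indexable arms at a given budget, and Ghosh et al. (2022) show that index policies can fail even for indexable arms. These works impose a budget in each period on interacting arms. Our results determine how well one history-dependent index can approximate the entire tradeoff between total cost and gain.

*Incremental maximization* seeks nested solutions that are good at every size (Bernstein et al., 2017; Bienkowski et al., 2026). Constant ratios are available for suitable monotone objectives. Here the objective is arbitrary, and inclusion is replaced by the lexicographic order. Proposition 3.7 applies the randomized doubling strategy for online bidding (Chrobak et al., 2008). The upper bound in Theorem 3.2 uses the classify-and-randomly-select idea of Awerbuch et al. (1994).

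*Monotone subsequences.* We use the partition form of the theorem of Erdős and Szekeres (1935), due to Brandstädt and Kratsch (1986), and include its short proof. We also quote one result: for every $m$, the longest decreasing subsequence of a uniformly random permutation of $m$ elements has expected length at most $2\sqrt m$ (Pilpel, 1990; see also Romik, 2015, Chapter 1).

## 6 Discussion

Token-level deferral enlarges the set of achievable tradeoffs, but a single threshold may reach few of them. A swept curve can therefore understate what token-level deferral is able to achieve. Giving the price to the rejector as an input removes this obstruction, and logarithmically many rejectors nearly remove it.

Our bounds are worst-case statements about what scores can express. The constructions use the true gains and need not be efficiently computable. We have not measured the gap on real tasks.

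Two mathematical questions remain. The constants in the exponent of Corollary 3.5 are far apart, since our proof gives $C_0=2^{19}$. For stochastic models, we know only that the exponent lies between $\theta^2/16$ and $1/\lfloor1/\theta\rfloor$.

## References

- B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.
- A. Bernstein, Y. Disser, M. Groß. General bounds for incremental maximization. arXiv:1705.10253, 2017.
- M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558, 2026.
- A. Brandstädt, D. Kratsch. On partitions of permutations into increasing and decreasing subsequences. *Elektron. Informationsverarb. Kybernet.* 22, 1986.
- M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.
- J. Dekoninck, M. Baader, M. Vechev. A unified approach to routing and cascading for LLMs. *ICML*, 2025.
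- P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.
- A. Ghosh, D. Nagaraj, M. Jain, M. Tambe. Indexability is not enough for Whittle. arXiv:2211.00112, 2022.
- J. C. Gittins. Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B* 41, 1979.
- S. Guha, K. Munagala, P. Shi. Approximation algorithms for restless bandit problems. *J. ACM* 58, 2010.
- W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, S. Kumar. When does confidence-based cascade deferral suffice? *NeurIPS*, 2023.
- S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.
- D. Madras, T. Pitassi, R. Zemel. Predict responsibly: improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.
- H. Narasimhan et al. Faster cascades via speculative decoding. arXiv:2405.19261, 2024.
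- S. Pilpel. Descending subsequences of random permutations. *J. Combin. Theory A* 53, 1990.
- S. Rayan, A. Tewari. Learning to partially defer for sequences. arXiv:2502.01459, 2025.
- D. Romik. *The Surprising Mathematics of Longest Increasing Subsequences.* Cambridge University Press, 2015.
- I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26, 2016.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

## A Proof of Lemma 2.2

The curve $G_R$ is bounded, concave and nondecreasing. For $\lambda,B>0$,
$$\Phi_R(\lambda)=\sup_{B'>0}\big(G_R(B')-\lambda B'\big),\qquad G_R(B)=\inf_{\lambda'>0}\big(\Phi_R(\lambda')+\lambda'B\big).\tag{1}$$
The first identity follows from the definitions. For the second, take $\lambda'$ to be a supergradient of $G_R$ at $B$, or let $\lambda'\downarrow0$ if that supergradient is zero. The same identities relate $G^*$ and $\Phi$.

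If $R$ is competitive, then
$$\Phi_R(\lambda)=\sup_B\big(G_R(\beta B)-\lambda\beta B\big)\ge\theta\sup_B\big(G^*(B)-\tfrac{\beta\lambda}\theta B\big)=\theta\,\Phi(\beta\lambda/\theta).$$
Conversely, this inequality for all $\lambda$ gives
$$G_R(\beta B)\ge\theta\inf_\lambda\big(\Phi(\beta\lambda/\theta)+\tfrac{\beta\lambda}\theta B\big)=\theta\,G^*(B).$$

If $\Phi\not\equiv0$, let $\lambda^*>0$ be its smallest zero. When $\beta<\theta$, we have $\Phi_R(\lambda^*)=0<\theta\,\Phi(\beta\lambda^*/\theta)$, so $R$ is not competitive. ∎

## B Proofs for Section 3

The *best* pattern in a set is the one with the largest gain. Ties are broken first by fewest deferrals and then lexicographically.

### B.1 Proof of Lemma 3.1

At the first position where $a^r(\tau)$ and $a^r(\tau')$ differ, both runs compare the same number with their thresholds. The run that defers must have the lower threshold.

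For the converse, set
$$r_j(x,u,a_{<j})=\sup\{\tau:A(\tau)\succeq(a_{<j},1,0,\dots,0)\},\qquad\sup\emptyset=-\infty.$$
The supremum may be taken over rationals, so $r_j$ is measurable. By monotonicity and left-continuity, $r_j\ge\tau$ holds exactly when $A(\tau)\succeq(a_{<j},1,0,\dots,0)$. If $A(\tau)$ begins with $a_{<j}$, this is equivalent to $A(\tau)_j=1$. Induction on $j$ gives $a^r(\tau)=A(\tau)$. ∎

### B.2 Instances for the Lower Bounds

Fix an integer $m\ge2$ and $0<\delta<\theta\le1$. Put
$$\beta_0=\frac{\delta^2}{40}L^{1/(m-1)},\qquad Q=(L/2)^{1/(m-1)},\qquad W=\frac2\delta,\qquad c_i=Q^{i-1},\qquad v_i=W^{i-m}.$$
Each lower bound rules out $(\theta,\beta_0)$-competitiveness, and hence competitiveness for every smaller $\beta$.

If $\beta_0<\theta$, Lemma 2.2 already does this on the instance with $g(a)=1$ for all $a\ne\mathbf 0$. We therefore assume $\beta_0\ge\theta$. Since $\beta_0\le\delta^2Q/20$, we get $Q\ge20/\delta\ge W$ and $L=2Q^{m-1}\ge2m$.

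A *ladder* is an instance in which each input has disjoint sets of patterns $T_1(x),\dots,T_m(x)$ such that:

- every $a\in T_i(x)$ has $|a|\ge c_i$, and some $a\in T_i(x)$ has $|a|\le2c_i$;
- $g_x=v_i$ on $T_i(x)$, and $g_x=0$ outside these sets.

**Lemma B.1.** Suppose $R$ is $(\theta,\beta_0)$-competitive on a ladder. For each $i\le m$ there are $r^i\in R$ and $\tau_i\in\mathbb R$ such that the event $E_i=\{a^{r^i}(\tau_i)\in T_i(x)\}$ satisfies
$$\mathbb P(E_i)>\theta-\delta,\qquad\text{and}\qquad C(r^i,\tau_i)<\delta c_{i+1}/2.$$

*Proof.* Let $\lambda=Wv_i/c_{i+1}$. Since $G^*(2c_i)\ge v_i$, (1) gives
$$\Phi_R(2\lambda)\ge G_R(2\beta_0c_i)-4\lambda\beta_0c_i\ge v_i\Big(\theta-\frac{4\beta_0W}Q\Big)>v_i\Big(\theta-\frac\delta2\Big)>0.$$
Hence some $(r^i,\tau_i)$ has $G-2\lambda C>v_i(\theta-\delta/2)$.

For $i'>i$ we have $v_{i'}=v_iW^{i'-i}\le v_iWQ^{i'-i-1}=\lambda c_{i'}$. For $i'<i$ we have $v_{i'}\le v_i\delta/2$. Every pattern therefore satisfies
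$$g_x(a)-\lambda|a|\le v_i\big(\mathbf 1\{a\in T_i(x)\}+\delta/2\big).$$
Taking expectations at $(r^i,\tau_i)$ and comparing the two bounds yields
$$\mathbb P(E_i)>\theta-\delta+\lambda C/v_i.$$
This gives the first claim. Since $\mathbb P(E_i)\le1$, it also gives $C<v_i/\lambda=\delta c_{i+1}/2$. ∎

Our main ladders have permutations $\sigma$ of $\{1,\dots,m\}$ as inputs, with
$$T_i(\sigma)=\{a:\text{the first deferral of }a\text{ is at position }\sigma(i),\ |a|\ge c_i\}.\tag{2}$$
The span of $\lceil c_i\rceil\le2c_i$ tokens starting at $\sigma(i)$ ends by position $m+\lceil L/2\rceil-1\le L$. It lies in $T_i(\sigma)$, so (2) defines a ladder.

### B.3 Proof of Theorem 3.2

*Lower bound.* Take $m=k+1$, so that $\theta-\delta=1/m$ and $\delta\le\frac1k-\frac1m\le\frac1m$. Use (2) with the identity permutation as the only input. Suppose a monotone score $r$ is $(\theta,\beta_0)$-competitive. Lemma B.1 gives $\mathbb P(E_i)>1/m$ for all $i$. For $i<m$ it also gives
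$$C(r,\tau_i)<\frac{\delta c_{i+1}}2<\frac{c_{i+1}}m<c_{i+1}\mathbb P(E_{i+1})\le C(r,\tau_{i+1}).$$
Monotonicity forces $\tau_1>\dots>\tau_m$. By Lemma 3.1, $a^r(\tau_i)\preceq a^r(\tau_{i'})$ whenever $i<i'$.

However, every pattern in $T_i$ is lexicographically larger than every pattern in $T_{i'}$. The events $E_1,\dots,E_m$ are therefore disjoint. This is impossible, since each has probability above $1/m$.

*Upper bound.* Put $q=L^{1/k}$. For $s=1,\dots,k$, let $b_s$ be the best pattern of cost at most $q^s$. Draw $s$ uniformly, and use the pattern $b_s$ with gate $g_x(b_s)/q^s$. The threshold $\tau=\lambda$ gives
$$\Phi_r(\lambda)\ge\frac1k\,\mathbb E\sum_{s=1}^k\big(g_x(b_s)-\lambda q^s\big)^+.$$
Each $a\ne\mathbf 0$ has $q^{s-1}\le|a|\le q^s$ for some $s$, and then $g_x(a)-q\lambda|a|\le g_x(b_s)-\lambda q^s$. Thus $\Phi_r(\lambda)\ge\Phi(q\lambda)/k\ge\theta\,\Phi(q\lambda)$. Lemma 2.2 completes the proof. ∎

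### B.4 Proof of Theorem 3.3

Use (2) with $\sigma$ uniformly random. Suppose a set of $K$ scores is $(\theta,\beta_0)$-competitive, and take $(r^i,\tau_i)$ from Lemma B.1.

Group the indices $i$ by their score $r^i$. Order each group by decreasing $\tau_i$, breaking ties arbitrarily. Neither the groups nor their orders depend on $(\sigma,u)$.

Suppose $i$ precedes $i'$ in a group and both $E_i$ and $E_{i'}$ occur. By Lemma 3.1, the first deferral at $\tau_{i'}$ is no later than the first deferral at $\tau_i$. Hence $\sigma(i')<\sigma(i)$. The indices whose events occur thus form a decreasing subsequence of $\sigma$ along the group.

On a group of size $m'$, the relative order of $\sigma$ is uniform. By the bound quoted in Section 5, the group contributes at most $2\sqrt{m'}$ to $\sum_i\mathbb P(E_i)$. Cauchy–Schwarz now gives
$$m(\theta-\delta)<\sum_{i=1}^m\mathbb P(E_i)\le2\sqrt{Km}.$$
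This is false for $\delta=\theta/2$ and $m=\lceil16K/\theta^2\rceil$. Since $m-1\le16K/\theta^2$, the first claim follows.

For the second claim, take $K=1$, $m=2$ and $\delta=\theta-\frac34$. The longest decreasing subsequence has expected length $\frac32$, whereas Lemma B.1 gives $\mathbb P(E_1)+\mathbb P(E_2)>\frac32$. ∎

*Remark.* The first bound does not rely on a weak expert. Condition on $\sigma(m)=1$, so that deferring everything has maximal gain on every input. Applying the argument to the indices $i<m$, with $m-1=\lceil16K/\theta^2\rceil$, gives the same bound with $17K$ in place of $16K$.

### B.5 Proof of Theorem 3.4

**Lemma B.2** (Brandstädt and Kratsch, 1986). A sequence of at most $w$ elements of a totally ordered set can be partitioned into at most $\lfloor\sqrt{2w}\rfloor$ subsequences, each nondecreasing or nonincreasing.

*Proof.* We show by induction that $k$ subsequences suffice when there are fewer than $(k+1)(k+2)/2$ terms. The case $k=0$ is trivial. If some nondecreasing subsequence has $k+1$ terms, remove it, leaving fewer than $k(k+1)/2$ terms. Otherwise, label each term by the length of the longest nondecreasing subsequence ending there. There are at most $k$ labels, and terms with the same label decrease. Finally, $k=\lfloor\sqrt{2w}\rfloor$ satisfies $(k+1)(k+2)/2>w$. ∎

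**Step 1: Levels.** Put $q=L^{1/n}$ and $\lambda_i=q^{-i}$ for $i=0,1,\dots$. Call $a$ *affordable at level $i$* if $g_x(a)\ge\lambda_i|a|$. An affordable pattern has nonnegative gain and stays affordable at all higher levels. The pattern $\mathbf 0$ is always affordable.

Let $b_i$ be the best pattern affordable at level $i$, and let $b^*$ be the best pattern overall. Every maximizer of $g_x(a)-\lambda_i|a|$ is affordable at level $i$, so
$$V_i:=\mathbb E\,g_x(b_i)\ge\Phi(\lambda_i).\tag{3}$$

Inputs with $b^*=\mathbf 0$ will never defer, and they contribute nothing to $V_i$. For any other input, let $i_0$ be the first level with $b_{i_0}\ne\mathbf 0$. Then
$$g_x(b^*)\ge g_x(b_{i_0})\ge\lambda_{i_0}=L\lambda_{i_0+n},$$
so $b_i=b^*$ for all $i\ge i_0+n$. Call these levels *saturated*, and call the levels $i_0\le i<i_0+n$ *active*.

**Step 2: Exits.** For an active level $i$, define its exit by
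$$d(i)=\min\{s\ge0:b_s\succeq b_i\}.$$
Since $b_i\ne\mathbf 0$, we have $i_0\le d(i)\le i$. The *width* of $i$ is the power of two $w$ with $w\le i-d(i)+1<2w$. In particular, $w\le n$.

For each power of two $w\le n$ and each integer $p\ge0$, define the *block*
$$I_{w,p}=\{pw,\dots,(p+1)w-1\}.$$
If an active level $i\in I_{w,p}$ has width $w$, then $i+1-2w<d(i)\le i+1-w$. Consequently,
$$(p-2)w<d(i)\le pw.\tag{4}$$

**Step 3: A common schedule.** List all blocks by increasing left endpoint, breaking ties by $w$. Each block contributes $2w$ consecutive *steps*. The first $w$ steps, its upward pass, are labelled by its levels in increasing order. The last $w$ steps, its downward pass, are labelled by its levels in decreasing order.

Number the steps $t=1,2,\dots$. This schedule does not depend on the input. From the first step of a block onward, every label is at least the left endpoint of that block.

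An *itinerary* for an input is a sequence $A_1\preceq A_2\preceq\cdots$ in which each $A_t$ is affordable at the label of step $t$. It *serves* a step $t$ with label $i$ if $A_t=b_i$.

**Step 4: Constructing itineraries.** The *saturated itinerary* plays $\mathbf 0$ before the block $I_{1,i_0+n}$ and plays $b^*$ from the start of that block onward. It serves the first step of $I_{1,i}$ for every saturated level $i$.

For the active levels, fix $w$. In each block $I_{w,p}$, apply Lemma B.2 to the patterns $b_i$ of the active levels of width $w$, listed by increasing $i$. This partitions those levels into $N_w=\lfloor\sqrt{2w}\rfloor$ numbered chains, some possibly empty. Assign each nondecreasing chain to the upward pass of its block, and each remaining chain to the downward pass. All such choices are made by a fixed rule, so they are measurable in $x$.

*Claim.* Fix a parity and a chain number, and select that chain in every block $I_{w,p}$ for which $p$ has the given parity. Some itinerary serves every member of every selected chain on its assigned pass.

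Start with $\mathbf 0$ and treat the nonempty selected chains in order. Consider the chain in $I_{w,p}$. List its members $i_1,\dots,i_z$ in the order in which its pass visits them, so that $b_{i_1}\preceq\dots\preceq b_{i_z}$. Proceed as follows.

1. Keep the current pattern until the pass reaches $i_1$.
2. At the step of the pass labelled $i_\nu$, play $b_{i_\nu}$.
3. Strictly between the steps for $i_\nu$ and $i_{\nu+1}$, play $b_{\min(i_\nu,i_{\nu+1})}$.
4. After the step for $i_z$, play $b_{d(i_z)}$. Keep it until the first member of the next selected chain is served, or forever if there is none.

We check affordability. In item 3, the labels exceed $\min(i_\nu,i_{\nu+1})$. In item 4, all later labels are at least $pw$, and $pw\ge d(i_z)$ by (4).

We check the order. The patterns are nondecreasing within the chain, and $b_{i_z}\preceq b_{d(i_z)}$ by definition. Any member $i'$ of the next selected chain lies in a block $I_{w,p'}$ with $p'\ge p+2$. By (4),
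$$d(i_z)\le pw\le(p'-2)w<d(i').$$
Minimality of $d(i')$ gives $b_{d(i_z)}\prec b_{i'}$. This proves the claim.

**Step 5: Randomization.** Put $z_w=(32w)^{1/4}$ and $Z=1+\sum_wz_w$, where the sum is over powers of two $w\le n$. Then
$$Z\le1+\frac{(32n)^{1/4}}{1-2^{-1/4}}\le16\,n^{1/4}.$$
With probability $1/Z$, the seed selects the saturated itinerary. With probability $z_w/Z$, it selects the width $w$, a uniform parity and a uniform chain number, and follows the itinerary from the claim.

Set $A_t=\mathbf 0$ for $t\le0$ and apply Lemma 3.1 to $A(\tau)=A_{\lfloor-\tau\rfloor}$. We obtain a score with $a^r(-t)=A_t$ for every step $t$.

Fix a level $i$, and let $M_i$ be the largest value of $G(r,-t)$ over the finitely many steps with label $i$. We split the expectation $V_i$ according to the status of level $i$ at the input. Recall that every pattern played has nonnegative gain.

- Inputs at which $i$ is saturated are served at one common step with probability at least $1/Z$. They contribute at most $ZM_i$ to $V_i$.
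- Inputs at which $i$ is active, with a given width $w$ and a given direction of pass, are served at one common step with probability at least
$$\frac{z_w}{Z}\cdot\frac1{2N_w}\ge\frac2{Zz_w}.$$
They contribute at most $Zz_wM_i/2$.

All other inputs have $b_i=\mathbf 0$. Summing over the widths and the two directions gives
$$V_i\le Z\Big(1+\sum_wz_w\Big)M_i=Z^2M_i\le256\sqrt n\,M_i.\tag{5}$$

**Step 6: Conclusion.** Let $0<\lambda\le\frac12$ and take the largest $i$ with $\lambda_i\ge2\lambda$. Then $\lambda_i<2q\lambda$. By affordability, the step attaining $M_i$ has cost at most $M_i/\lambda_i$. Using (3) and (5),
$$\Phi_r(\lambda)\ge M_i\Big(1-\frac\lambda{\lambda_i}\Big)\ge\frac{M_i}2\ge\frac{\Phi(\lambda_i)}{512\sqrt n}\ge\theta\,\Phi(2q\lambda).$$
For $\lambda>\frac12$, the right-hand side is zero. By Lemma 2.2, $r$ is $(\theta,2q\theta)$-competitive.

Finally, the tie-breaking rule ensures that no $b_i$ defers at a position where $h$ and $e$ agree. Along every run of $r$, we therefore have $a_j=1$ exactly when $\widehat y_j\ne h(x,\widehat y_{<j})$. Thus $r_j$ can be written as a function of $(x,u,\widehat y_{<j})$. ∎

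### B.6 Proof of Corollary 3.5

The lower bound is Theorem 3.3 with $K=1$. For $\theta\le1/512$, apply Theorem 3.4 with $n=\lfloor(512\theta)^{-2}\rfloor$, which satisfies $1/n\le2^{19}\theta^2$. For larger $\theta$, Theorem 3.2 gives $\beta(\theta,L)\le\theta L$. Hence $C_0=2^{19}$ works.

Now let $\Lambda=\log L/\log\log L$, so that $L^{1/\Lambda}=\log L$, and let $L\to\infty$.

- In Theorem 3.4, take $n=\lceil3\Lambda\rceil$ and $\theta=1/(512\sqrt n)$. Then $2\theta L^{1/n}\le2\theta(\log L)^{1/3}\to0$.
- In Theorem 3.3, take $\theta^2=32/\Lambda$. The lower bound is $(\log L)^2/(5\Lambda)\to\infty$.
- In Theorem 3.2, take $\theta=1/k$. For $k=\lceil2\Lambda\rceil$, the upper bound is at most $\sqrt{\log L}/k\to0$. For $k=\lfloor\Lambda/5\rfloor$, the lower bound is at least $(\log L)^5/(40k^2(k+1)^2)\to\infty$.

Decreasing $\theta$ preserves $(\theta,1)$-competitiveness, so both orders follow. ∎

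### B.7 Proof of Theorem 3.6

Theorem 3.3 rules out every $K\le\theta^2\log L/(16\log(160\beta/\theta^2))$, which proves the converse.

For the construction, put
$$K_1=\lceil\log_{1+\varepsilon}(2L)\rceil,\qquad K_2=\lceil\log_{1+\varepsilon}(2/\varepsilon)\rceil,\qquad K=K_1+K_2.$$
Writing $g_x^*=\max_ag_x(a)$, we have
$$g_x^*-L\lambda\le\phi_x(\lambda)\le(g_x^*-\lambda)^+.\tag{6}$$

Set $\mu_0=1$. Let $\mu_{i+1}$ be the largest $\mu\in(0,\mu_i/(1+\varepsilon)]$ with $\Phi(\mu)\ge(1+\varepsilon)\Phi(\mu_i)$, and end the sequence if there is none.

Define one gated score for each residue class modulo $K$. On input $x$, it finds the first index $i$ in its class with $g_x^*>\mu_i$. It uses a maximizer of $g_x(a)-\mu_i|a|$ as its pattern and $\mu_i$ as its gate. If there is no such index, it never defers.

Fix $i$ and run the score of its class at threshold $\mu_i$. Each input contributes a nonnegative amount to $G-\mu_iC$, because any pattern played is $\mathbf 0$ or is optimal at a price of at least $\mu_i$. By (6), the contribution equals $\phi_x(\mu_i)$ unless $i\ge K$ and $g_x^*>\mu_{i-K}$.

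For such an exceptional input, (6) and $\mu_{i-K_2}\le\mu_{i-K}/(2L)$ give
$$\phi_x(\mu_i)\le g_x^*\le2\,\phi_x(\mu_{i-K_2}).$$
The expected shortfall is therefore at most $2\Phi(\mu_{i-K_2})\le\varepsilon\,\Phi(\mu_i)$. Hence $\Phi_R(\mu_i)\ge(1-\varepsilon)\Phi(\mu_i)$.

Given $\lambda\in(0,1]$, take the last $i$ with $\mu_i\ge\lambda$. By the definition of the sequence, either $(1+\varepsilon)\lambda>\mu_i$ or $\Phi(\lambda)<(1+\varepsilon)\Phi(\mu_i)$. In both cases $\Phi((1+\varepsilon)\lambda)\le(1+\varepsilon)\Phi(\mu_i)$. Thus
$$\Phi_R(\lambda)\ge\Phi_R(\mu_i)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Phi\big((1+\varepsilon)\lambda\big).$$
The resulting bound is trivial for $\lambda>1$. By Lemma 2.2, $R$ is $(\frac{1-\varepsilon}{1+\varepsilon},1-\varepsilon)$-competitive, and hence $(1-2\varepsilon,1)$-competitive. ∎

### B.8 Proof of Proposition 3.7

Draw $u$ uniformly from $[0,1)$ and put $s_i=\mathrm e^{i+u}$ for $i\ge0$. Let $b_i$ be the best pattern of cost at most $s_i$, and let $U_i$ be the coordinatewise maximum of $b_0,\dots,b_i$. Then $g_x(U_i)\ge g_x(b_i)$ and $|U_i|\le s_i\,\mathrm e/(\mathrm e-1)$.

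Let $N(\tau)$ be the largest cost of a maximizer of $g_x(a)-\tau|a|$. It is minus the left derivative of the convex function $\phi_x$, so it is nonincreasing and left-continuous. At threshold $\tau$, play $\mathbf 0$ if $N(\tau)=0$. Otherwise play $U_i$ for the first $i$ with $s_i\ge N(\tau)$.

These patterns are nested. They are realized by the monotone score whose $r_j$ is the supremum of the thresholds at which position $j$ is deferred.

When $N(\tau)\ge1$, the variable $\ln(s_i/N(\tau))$ is uniform on $[0,1)$. Hence $\mathbb E_u\,s_i=(\mathrm e-1)N(\tau)$, and the expected cost is at most $\mathrm eN(\tau)$. The gain is at least that of the maximizer of cost $N(\tau)$. Therefore $\Phi_r(\tau/\mathrm e)\ge\Phi(\tau)$ for all $\tau>0$, and Lemma 2.2 applies. ∎

### B.9 Proof of Proposition 3.8

Put $\lambda=\bar g/L$, let $a(x)$ maximize $g_x(a)-\lambda|a|$, and set $r_j=a_j(x)\in\{0,1\}$. This score is monotone and sweeps through $\mathbf 0$, $a(x)$ and $\mathbf 1$. At these three operating points, $G-\lambda C$ equals $0$, $\Phi(\lambda)$ and $0$.

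Mixing them shows that $G_r(B)-\lambda B$ lies above a triangle with base $[0,L]$ and height $\Phi(\lambda)$. On the other hand, $G^*(B)-\lambda B\le\Phi(\lambda)$ for all $B$. Integrating gives the claim. ∎

### B.10 Proof of Proposition 3.9

Here $\Phi(\lambda)$ denotes the maximum of $G-\lambda C$ over all rules. The equivalence in Lemma 2.2 holds with the same proof. Put $k=\lfloor1/\theta\rfloor$ and $q=L^{1/k}$.

Let $v$ be a history with no deferral so far. Consider randomized continuations that defer at $v$ and use at most $q^s$ deferrals in conditional expectation. Let $\Gamma_s(v)$ be their largest conditional gain, relative to never deferring.

Consider the stopping problem, along a run of the predictor, that pays $\Gamma_s(v)-\lambda q^s$ for stopping at $v$ and $0$ for never stopping. Call its value $U_s(\lambda)$. Adding $\lambda q^s$ to all payoffs gives an equivalent problem in which only the payoff for never stopping depends on $\lambda$. In that problem, the continuation value at $v$ is continuous and nondecreasing in $\lambda$. Stopping at $v$ is therefore optimal exactly when $\lambda\le\rho_s(v)$, for some $\rho_s(v)\in[-\infty,\infty]$.

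The score draws $s$ uniformly from $\{1,\dots,k\}$ and uses $\rho_s$ until the first deferral. It then follows a continuation attaining $\Gamma_s(v)$, using the values $\pm\infty$. The threshold $\tau=\lambda$ gives $\Phi_r(\lambda)\ge\frac1k\sum_sU_s(\lambda)$.

Take a deterministic rule attaining $\Phi(q\lambda)$. At each history $v$ where it first defers, its conditional expected cost lies in $[q^{s-1},q^s]$ for some $s$. Assign $v$ to one such class. The conditional value of the rule at $v$, at price $q\lambda$, is at most $\Gamma_s(v)-\lambda q^s$.

Stopping only at the histories of class $s$ is a valid stopping rule, so that class contributes at most $U_s(\lambda)$. Hence $\Phi(q\lambda)\le\sum_sU_s(\lambda)\le k\,\Phi_r(\lambda)$, and Lemma 2.2 applies. ∎

## C Proof of Proposition 4.1

Lemma 2.2 holds unchanged when the maximum defining $\phi_x$ is restricted to one-time patterns.

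(a) Put $f(j)=\gamma_j(x)-\lambda(L+1-j)$. Then $r_j(x)\ge\lambda$ exactly when $f(j)\ge f(j')$ for every later $j'\in\mathcal J$. The earliest maximizer of $f$ has this property, and no earlier point does. At threshold $\lambda$ the rule therefore maximizes $f$. Thus $\Phi_r=\Phi$, and (1) gives $G_r=G^*$.

(b) The upper bound in Appendix B.3 applies with each $b_s$ chosen among one-time patterns.

For the lower bound, take $m$ and $\delta$ as in Appendix B.3, and use one input with $T_i=\{a:c_i\le|a|<c_{i+1}\}$. Since $Q\ge20$, the suffix of length $\lceil c_i\rceil$ lies in $T_i$, so this is a ladder. Its gain depends only on $|a|$, so its optimal one-time and token-level curves coincide.

For each seed, a gated score plays at most one nonzero pattern. The events $E_1,\dots,E_m$ of Lemma B.1 are therefore disjoint, and they cannot all have probability above $1/m$. ∎
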